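\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\M}{\mathcal{M}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\capa}{cap}

\begin{document}

\title{A Dirichlet Principle for Stochastically Monotone Markov Chains on the Line}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
The Markov chains that model queues and storage systems are often stochastically monotone, but seldom reversible. We show that, on the real line, monotonicity can replace reversibility in the Dirichlet principle at the cost of a factor of 4. For a stationary stochastically monotone chain and a square-integrable non-decreasing reward, the variance of the cumulative reward is determined within this factor, at every time horizon, by a variational problem that involves only the law of the unordered pair of consecutive states. The factor is optimal, and no irreducibility or mixing is assumed. If the chain is ergodic, the central limit theorem holds exactly when the limiting variational problem has a finite value. The method also gives sharp bounds on passage rates and on displacement.
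\end{abstract}

\section{Introduction}

In many queueing and storage models, a system that starts with more work stays more heavily loaded. Let $X=(X_n:n\geq0)$ be a Markov chain with transition kernel $P$ on a set $S\subseteq\mathbb{R}$, which we take to be an interval or a closed set. The chain is \emph{stochastically monotone} if $Pf$ is non-decreasing whenever $f$ is bounded and non-decreasing. Examples include the waiting times of the single-server queue and all recursions $X_{n+1}=\psi(X_n)+Z_{n+1}$ with $\psi$ non-decreasing and $(Z_n)$ independent and identically distributed (iid). We suppose that $X$ has a stationary distribution $\pi$, and we write $\Prob$ and $\E$ for probability and expectation when $X_0$ has law $\pi$.

Given a non-decreasing reward $r\in L^2(\pi)$, put $r_c=r-\pi r$ and $S_n(r)=\sum_{j=0}^{n-1}r(X_j)$. The length of a steady-state simulation needed to estimate $\pi r$ is governed by the asymptotic variance
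\[
\sigma^2(r)=\lim_{n\to\infty}n^{-1}\Var S_n(r).
\]
The usual route to $\sigma^2(r)$ is through the solution $g$ of Poisson's equation $(I-P)g=r_c$. \citet{GI1} proved, under each of several stability conditions, that $g$ can be taken non-decreasing. We ask what this knowledge of the shape of $g$ tells us about the size of $\sigma^2(r)$.

For reversible chains, the size of $\sigma^2(r)$ is given by the \emph{Dirichlet principle}. Let
\[
\En(f)=\E\big(f(X_1)-f(X_0)\big)^2,
\]
which is twice the usual Dirichlet form, and write $\Var f$ and $\Cov(r,f)$ for moments under $\pi$. Then
\begin{equation}\label{rev}
\sigma^2(r)=4\sup_{f\in L^2(\pi)}\frac{\Cov(r,f)^2}{\En(f)}-\Var r;
\end{equation}
see \citet{KV}. A long-run quantity is thereby expressed through the sizes of one-step moves, with no regard to their direction.

Without reversibility, the right-hand side of \eqref{rev} is only an upper bound. It can be too large by an arbitrary factor, even for monotone chains (Example~\ref{ex2}). A matching lower bound is available under a sector condition, with a loss that depends on the chain; see \citet{Var95} and \citet{KLO}. There are also exact variational formulas for non-reversible chains, due to \citet{GL} for capacities and to \citet{HM} for $\sigma^2(r)$, but these involve the antisymmetric part of $P$.

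This paper shows that monotone chains obey a Dirichlet principle with universal constants, provided that the test functions have the same shape as $g$. Put
\begin{equation}\label{H}
H(r)=\sup\Big\{\frac{\Cov(r,f)^2}{\En(f)}: f\text{ bounded and non-decreasing}\Big\},
\end{equation}
with $0/0=0$ and $c/0=\infty$ for $c>0$. For every stationary stochastically monotone chain on the line and every non-decreasing $r\in L^2(\pi)$, we prove that
\begin{equation}\label{main}
H(r)\leq\sigma^2(r)\leq4H(r)-\Var r.
\end{equation}
Both constants are best possible, infinite values are allowed, and a version holds for each finite $n$. Since $H(r)$ depends only on the law of the unordered pair $\{X_0,X_1\}$, two monotone chains that share this law have asymptotic variances within a factor of 4 of each other. The total order is essential: the lower bound fails, by an unbounded factor, on partially ordered sets (Example~\ref{ex3}).

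Several other results known for reversible chains carry over. For an ergodic monotone chain and a non-decreasing integrable reward, the central limit theorem (CLT) holds if and only if $H(r)<\infty$. The rate of passage between two levels is determined by $\En$ within a factor of 4. Finally, a stationary monotone chain moves at most diffusively. In particular, when $\pi$ has a finite second moment, $\E(X_n-X_0)^2\leq4n\,\E(X_1-X_0)^2$.

Our proofs rest on the observation that a sector inequality holds automatically on the cone of non-decreasing functions. This follows from the classical rearrangement inequality, which also underlies the qualitative results on the autocorrelations of monotone chains in \citet{Daley} and \citet{KM}. A different variational problem over increasing functions, which characterizes the spectral gap of a monotone chain, appears in \citet{Salez}. We know of no earlier two-sided estimate like \eqref{main} for non-reversible monotone chains. The statements and proofs are in Section~\ref{sec2}.

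\section{The Variational Results}\label{sec2}

Except in Example~\ref{ex3}, $X$ is a stationary stochastically monotone chain on $S\subseteq\mathbb{R}$. We begin with the sector inequality, then treat the variance and the CLT, and finish with passage rates and displacement.

We will use the coupling of \citet{KKO}. Let $F^{-1}(x,u)=\inf\{z:P(x,S\cap(-\infty,z])\geq u\}$, which is non-decreasing in both arguments. The chain can be generated by
\begin{equation}\label{rec}
X_j=F^{-1}(X_{j-1},U_j),
\end{equation}
where $U_1,U_2,\dots$ are iid uniform on $(0,1)$ and independent of $X_0$.

Write $\langle f,h\rangle=\pi(fh)$ and $\|f\|^2=\langle f,f\rangle$, so that $\En(f)=2\langle f,(I-P)f\rangle$. Let $\M$ be the closure in $L^2(\pi)$ of the bounded non-decreasing functions. It is a convex cone that contains every non-decreasing function in $L^2(\pi)$, and $P\M\subseteq\M$. Put
\[
V(f,h)=\langle f,h\rangle-\langle Pf,Ph\rangle=\E\Cov\big(f(X_1),h(X_1)\mid X_0\big)
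\]
and $V(f)=V(f,f)$. Note that $\En(f)=V(f)+\|f-Pf\|^2\geq V(f)$.

Call $A\subseteq S$ an \emph{upper set} if its indicator $1_A$ is non-decreasing. Any two upper sets $A$ and $B$ are nested. Hence, if $Y$ and $Z$ each have law $\pi$, then $\Prob(Y\in A,Z\in B)\leq\pi(A\cap B)$. A bounded non-decreasing function is a constant plus an integral of indicators of upper sets, so we obtain the rearrangement inequality
\begin{equation}\label{rearr}
\E f(Y)h(Z)\leq\langle f,h\rangle,\qquad f,h\in\M.
\end{equation}
Taking $Y$ and $Z$ independent gives $\Cov(f,h)\geq0$. Taking $(Y,Z)=(X_0,X_1)$ gives $\langle f,(I-P)h\rangle\geq0$. Stochastic monotonicity now supplies an upper bound, because $Ph\in\M$ and so
\[
V(f,h)-\langle f,(I-P)h\rangle=\langle Ph,(I-P)f\rangle\geq0.
\]
Together with the Cauchy--Schwarz inequality for $V$, this proves our first result.

\begin{proposition}\label{sector}
For all $f,h\in\M$,
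\[
0\leq\langle f,(I-P)h\rangle\leq V(f,h)\leq\sqrt{V(f)V(h)}\leq\sqrt{\En(f)\En(h)}.
\]
\end{proposition}

We now turn to the variance. For $r\in\M$ and $n\geq1$, define
\[
H_n(r)=\sup_{f\in\M}\frac{n\Cov(r,f)^2}{(n-1)\En(f)+\Var f}.
\]
If $Q$ is a non-negative quadratic form, then optimizing over positive multiples of $f$ shows that, on a cone of non-decreasing functions,
\begin{equation}\label{leg}
\sup_f\frac{\Cov(r,f)^2}{Q(f)}=\sup_f\big[2\Cov(r,f)-Q(f)\big].
\end{equation}
By continuity, the supremum in \eqref{H} may therefore be taken over all of $\M$ when $r\in\M$.

\begin{theorem}\label{thm1}
Suppose that $X$ is a stationary stochastically monotone chain on $S\subseteq\mathbb{R}$, and that $r\in L^2(\pi)$ is non-decreasing. Then, for every $n\geq1$,
\begin{equation}\label{finite}
H_n(r)\leq n^{-1}\Var S_n(r)\leq4H_n(r)-\Var r.
\end{equation}
Moreover, $\sigma^2(r)$ exists in $[0,\infty]$ and satisfies \eqref{main}.
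\end{theorem}

\begin{proof}
Since Poisson's equation need not have a square-integrable solution, we use its finite-horizon versions
\[
g_0=0,\qquad g_k=\sum_{j=0}^{k-1}P^jr_c.
\]
These have mean zero and belong to $\M$. They satisfy $g_k=r_c+Pg_{k-1}$ and $(I-P)g_k=r_c-P^kr_c$.

We start with the lower bound. The terms of the decomposition
\[
S_n(r_c)=g_n(X_0)+\sum_{j=1}^{n-1}\big[g_{n-j}(X_j)-Pg_{n-j}(X_{j-1})\big]
\]
are orthogonal, so
\begin{equation}\label{varsum}
\Var S_n(r)=\|g_n\|^2+\sum_{k=1}^{n-1}V(g_k).
\end{equation}
Also, $nr_c=g_n+\sum_{k=1}^{n-1}(I-P)g_k$. For $f\in\M$, Proposition~\ref{sector} gives
\[
0\leq n\Cov(r,f)\leq\sqrt{\Var f}\,\|g_n\|+\sum_{k=1}^{n-1}\sqrt{V(f)V(g_k)}.
\]
By the Cauchy--Schwarz inequality and \eqref{varsum},
\begin{equation}\label{lowV}
n^2\Cov(r,f)^2\leq\big[\Var f+(n-1)V(f)\big]\Var S_n(r).
\end{equation}
Since $V(f)\leq\En(f)$, the first inequality in \eqref{finite} follows.

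For the upper bound, we may assume that $\Var r>0$. Take the test function
\[
f=g_1+\dots+g_n=\sum_{j=0}^{n-1}(n-j)P^jr_c\in\M,
\]
and put $\alpha=\langle f,r_c\rangle$ and $\beta=\langle f,Pg_n\rangle$. Expanding $\Var S_n(r)$ in autocovariances shows that
\begin{equation}\label{alpha}
2\alpha=\Var S_n(r)+n\Var r>0.
\end{equation}
Since $(I-P)f=nr_c-Pg_n$, we have $\En(f)=2n\alpha-2\beta$. Each $\langle f,P^jr_c\rangle$ is the covariance of two members of $\M$, and so is non-negative. It follows that $0\leq\langle f,Pg_k\rangle\leq\beta$ for $k\leq n$, and hence
\[
\Var f=\sum_{k=1}^n\langle f,r_c+Pg_{k-1}\rangle\leq n\alpha+(n-1)\beta.
\]
Consequently,
\[
(n-1)\En(f)+\Var f\leq n(2n-1)\alpha-(n-1)\beta\leq2n^2\alpha.
\]
Thus $H_n(r)\geq\alpha/(2n)$. By \eqref{alpha}, this is the second inequality in \eqref{finite}.

Finally, the autocovariances $\Cov(r,P^jr)$ are non-negative, so $n^{-1}\Var S_n(r)$ increases to
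\[
\sigma^2(r)=\Var r+2\sum_{j\geq1}\Cov(r,P^jr).
\]
For $n\geq2$ we have $H_n(r)\leq\frac{n}{n-1}H(r)$, while fixing $f$ shows that $\liminf_nH_n(r)\geq H(r)$. So $H_n(r)\to H(r)$, and \eqref{main} follows from \eqref{finite}.
\end{proof}

The theorem lets us estimate and compare variances without solving Poisson's equation.

\begin{corollary}\label{cor}
Let $X$ and $r$ be as in Theorem~\ref{thm1}.
\begin{enumerate}
\item[a)] Let $\tilde X$ be another stationary stochastically monotone chain on $S$ with marginal law $\pi$. If $0<c<\infty$ and $\tilde\En(f)\leq c\,\En(f)$ for all $f\in\M$, then
\[
\sigma^2(r)\leq4c\,\tilde\sigma^2(r)-\Var r.
\]
\item[b)] If $\Var r>0$ and $\rho$ is the correlation of $r(X_0)$ and $r(X_1)$, then $\sigma^2(r)\geq\Var r/(1-\rho^2)$.
\item[c)] Suppose that $S$ is a set of consecutive integers and $|X_1-X_0|\leq\ell$ a.s., where $\ell\geq1$. Put $R(k)=\E[r_c(X_0);X_0>k]$, $J(k)=\Prob(X_0\leq k<X_1)$, and $\Gamma=\sum_kR(k)^2/J(k)$. Then
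\[
\Gamma/(2\ell)\leq\sigma^2(r)\leq2\Gamma-\Var r.
\]
\end{enumerate}
\end{corollary}

\begin{proof}
For a), note that $H(r)\leq c\tilde H(r)$, and apply \eqref{main} to both chains.

For b), we have $\|Pr_c\|\geq\rho\|r_c\|$, so $V(r)\leq(1-\rho^2)\Var r$. Now let $n\to\infty$ in \eqref{lowV} with $f=r$.

For c), let $f$ be bounded and non-decreasing, with increments $a_k=f(k+1)-f(k)$. Then $\Cov(r,f)=\sum_kR(k)a_k$. A single step crosses at most $\ell$ edges, and by stationarity it crosses the edge $\{k,k+1\}$ with probability $2J(k)$. Hence
\[
2\sum_kJ(k)a_k^2\leq\En(f)\leq2\ell\sum_kJ(k)a_k^2.
\]
Since $R\geq0$, optimizing over $a_k\geq0$ yields $\Gamma/(2\ell)\leq H(r)\leq\Gamma/2$.
\end{proof}

Part a), with $c=1$, applies whenever $X$ dominates $\tilde X$ off the diagonal. So the comparison theorem of \citet{Peskun}, which can fail without reversibility (see \citet{HM}), holds for monotone chains and rewards up to a factor of 4. The upper bound in c) is the exact formula for birth-death chains; compare \citet{Whitt}.

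Every test function gives a lower bound on $H(r)$. Upper bounds come from a dual problem, which plays the role of Thomson's principle. Put $\nabla f=|f(X_1)-f(X_0)|$. Call a non-negative function $w=w(X_0,X_1)$ \emph{admissible} if
\[
\E[w\nabla1_A]\geq\Cov(r,1_A)\qquad\text{for every upper set }A.
\]
In words, the weighted rate at which each level is crossed must cover the excess reward earned above that level.

\begin{proposition}\label{dual}
If $r$ is non-decreasing and $\pi$-integrable, then $H(r)=\inf\{\E w^2:w\text{ admissible}\}$.
\end{proposition}

\begin{proof}
The map $\nabla$ is additive on non-decreasing functions. So if $w$ is admissible and $f$ is bounded and non-decreasing, integrating over the level sets of $f$ gives $\Cov(r,f)\leq\E[w\nabla f]$. Hence $H(r)\leq\E w^2$.

Conversely, suppose that $H(r)<\infty$, and put $\Phi(f)=2\Cov(r,f)-\En(f)$. By \eqref{leg}, there are bounded non-decreasing $f_k$ with $\Phi(f_k)\to H(r)$. After optimal rescaling, $\Phi(f_k)=\En(f_k)$. Since
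\[
\tfrac14\E(\nabla f_k-\nabla f_l)^2=\Phi\big(\tfrac12(f_k+f_l)\big)-\tfrac12\big(\Phi(f_k)+\Phi(f_l)\big)\leq H(r)-\tfrac12\big(\Phi(f_k)+\Phi(f_l)\big),
\]
the sequence $\nabla f_k$ converges in mean square to some $w\geq0$ with $\E w^2=H(r)$. For an upper set $A$ and $t>0$, let $k\to\infty$ in the inequality $\Phi(f_k+t1_A)\leq H(r)$. This gives
\[
2t\big(\Cov(r,1_A)-\E[w\nabla1_A]\big)\leq t^2\En(1_A).
\]
Dividing by $t$ and letting $t\downarrow0$ shows that $w$ is admissible.
\end{proof}

We next show that \eqref{main} cannot be improved. For an iid sequence, $H(r)=\frac12\Var r$, so the upper bound is attained. The lower bound is approached by a chain in which each random jump is doubled by the drift that follows it.

\begin{example}\label{ex1}
Let $S=\{\pm1,\dots,\pm m\}$, with $m\geq2$, and let $0<\epsilon\leq1/2$. From $x$, the chain jumps to $-\sgn x$ with probability $\epsilon$. Otherwise it moves to $(\sgn x)\min(|x|+1,m)$. This chain is stochastically monotone, and
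\[
\pi(\pm k)=\tfrac12\epsilon(1-\epsilon)^{k-1}\quad(k<m),\qquad\pi(\pm m)=\tfrac12(1-\epsilon)^{m-1}.
\]
Take $r=\sgn$. Then $r(X_n)$ is a two-state chain with switching probability $\epsilon$, so $\sigma^2(r)=(1-\epsilon)/\epsilon$. For $f(x)=x$, as $\epsilon\to0$,
\begin{equation}\label{exE}
\Cov(r,f)\to m,\qquad\En(f)\sim\epsilon\big[(m+1)^2+(m-1)\big]=\epsilon m(m+3).
\end{equation}
Hence $\limsup_{\epsilon\to0}\sigma^2(r)/H(r)\leq1+3/m$, and $m$ is arbitrary.
\end{example}

The restriction to monotone test functions in \eqref{H} cannot be dropped.

\begin{example}\label{ex2}
Let $S=\{0,\dots,L\}$, with $L\geq2$ even. A store is refilled to level $L$ with probability $\epsilon$, and otherwise moves from $x$ to $(x-1)^+$. This chain is stochastically monotone, and $X_n$ is determined by the last $L$ refill decisions. So for $r(x)=x$,
\[
\sigma^2(r)\leq(2L+1)\Var r\leq3\epsilon L^4.
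\]
As $\epsilon\to0$, we have $\pi(x)\sim\epsilon$ for $1\leq x\leq L$. The function $f(x)=\min(x,L-x)$ therefore has $\Cov(r,f)\sim\epsilon L^3/8$ and $\En(f)\sim\epsilon L$. For small $\epsilon$, the supremum in \eqref{rev} thus exceeds $\sigma^2(r)$ by a factor at least of order $L$. In particular, no universal sector inequality holds on all of $L^2(\pi)$.
\end{example}

Nor can the total order be dropped. The following on-off buffer is a monotone variant of the non-reversible walk of \citet{DHN}.

\begin{example}\label{ex3}
Give $\{0,1\}\times\{1,\dots,N\}$, with $N\geq2$, the componentwise order. From the state $(i,y)$, the level $y$ moves up by one if $i=1$ and down by one if $i=0$, staying put if that move is blocked. The switch $i$ is then set to 1 with probability $1/N$, set to 0 with probability $1/N$, and otherwise left alone. This update preserves the order.

With probability at least some $\delta>0$ that does not depend on $N$, the switch is set to 1 during the first $N$ steps and is never set to 0 during the first $2N$ steps. On this event, the state at time $2N$ is $(1,N)$, whatever the initial state. The same holds for $(0,1)$, by symmetry. For $r(i,y)=y$, it follows that $\Var r\geq\delta(N-1)^2/2$. It also follows that the lag-$j$ autocovariance is at most $N^2(1-\delta)^{\lfloor j/2N\rfloor}$, so $\sigma^2(r)=O(N^3)$. But $\En(r)\leq1$, so $H(r)\geq(\Var r)^2$ is at least of order $N^4$.
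\end{example}

We now show that $H(r)$ decides the CLT. For ergodic reversible chains, \citet{KV} proved that finiteness of \eqref{rev} is sufficient. \citet{BRZ} recently proved that it is also necessary when the chain is irreducible and aperiodic and $r\in L^2(\pi)$. For irreducible aperiodic chains that need not be reversible, they characterize the CLT by the existence of a solution of Poisson's equation with square-integrable martingale differences. The next theorem needs neither reversibility nor irreducibility, and its criterion involves only one step of the chain.

\begin{theorem}\label{thm2}
Suppose that $X$ is a stochastically monotone chain on $S\subseteq\mathbb{R}$ that is stationary and ergodic. Let $r$ be non-decreasing and $\pi$-integrable.
\begin{enumerate}
\item[a)] If $H(r)<\infty$, then $r\in L^2(\pi)$, $\sigma^2(r)<\infty$, and $n^{-1/2}S_n(r_c)$ converges weakly to $N(0,\sigma^2(r))$.
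\item[b)] If $H(r)=\infty$, then $\sup_y\Prob(|S_n(r)-y|\leq t\sqrt n)\to0$ for every $t>0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $r_K$ be $r$ truncated to $[-K,K]$. Both $r_K$ and $r-r_K$ are non-decreasing.

For a), we have $\Cov(r,r_K)\geq\Var r_K$ and $\En(r_K)\leq2\Var r_K$. So $\Var r_K\leq2H(r)$ for all $K$, and hence $r\in L^2(\pi)$. Theorem~\ref{thm1} then gives $\sigma^2(r)<\infty$. By \eqref{rec}, the $r(X_j)$ are non-decreasing functions of independent random variables, and so are associated \citep{EPW}. A non-degenerate, stationary, associated, square-integrable sequence with summable autocovariances satisfies the CLT, and indeed its functional form \citep{NW}. The case $\Var r=0$ is trivial.

For b), we adapt the standard argument that bounds the total influence of a monotone Boolean function of $n$ bits by $\sqrt n$; see \citet{OD}. Let $(y_n)$ be any real sequence, and put $T_n=(S_n(r)-y_n)/\sqrt n$. Let $\varphi=\tanh$, so that $|\varphi|\leq1$, $0<\varphi'\leq1$, and $|\varphi''|\leq1$. Put $\lambda=\limsup_n\E\varphi'(T_n)$. It suffices to show that
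\begin{equation}\label{claim}
\lambda\Cov(r,f)\leq\sqrt{\En(f)}
\end{equation}
for every bounded non-decreasing $f$. Indeed, $H(r)=\infty$ then forces $\lambda=0$, and $\Prob(|T_n|\leq t)\leq\E\varphi'(T_n)/\varphi'(t)$.

Fix $f$, $K$, and an integer $m\geq1$. The martingale differences $D_j=f(X_j)-Pf(X_{j-1})$ satisfy
\begin{equation}\label{upinf}
\sum_{j=1}^{n-m}\E[\varphi(T_n)D_j]\leq\sqrt{nV(f)}.
\end{equation}
We bound each term from below. Let $X^{(j)}$ and $T_n^{(j)}$ be obtained from \eqref{rec} by replacing $U_j$ with an independent copy $U_j'$. The conditional mean of $f(X_j^{(j)})$ given $X_0,U_1,U_2,\dots$ is $Pf(X_{j-1})$. So, by the symmetry between $U_j$ and $U_j'$,
\[
\E[\varphi(T_n)D_j]=\E\Big[\big(\varphi(T_n)-\varphi(T_n^{(j)})\big)\big(f(X_j)-f(X_j^{(j)})\big);\,U_j>U_j'\Big].
\]
On $\{U_j>U_j'\}$, we have $X_k\geq X_k^{(j)}$ for all $k$. For $j\leq n-m$, it follows that on this event
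\[
\sqrt n\,(T_n-T_n^{(j)})\geq\Delta_j:=\sum_{k=j}^{j+m-1}\big[r_K(X_k)-r_K(X_k^{(j)})\big]\in[0,2Km],
\]
and hence
\[
\varphi(T_n)-\varphi(T_n^{(j)})\geq\varphi(T_n)-\varphi(T_n-n^{-1/2}\Delta_j)\geq n^{-1/2}\varphi'(T_n)\Delta_j-2K^2m^2/n.
\]
Put $Y_j=\Delta_j\big(f(X_j)-f(X_j^{(j)})\big)1_{\{U_j>U_j'\}}$. Substituting into \eqref{upinf} and dividing by $\sqrt n$ yields
\begin{equation}\label{avg}
\E\Big[\varphi'(T_n)\,\frac1n\sum_{j=1}^{n-m}\E[Y_j\mid X]\Big]\leq\sqrt{V(f)}+O(n^{-1/2}).
\end{equation}

Given the path $X$, the $U_i$ are independent, and the conditional law of $U_i$ depends only on $(X_{i-1},X_i)$. So $\E[Y_j\mid X]$ is a fixed bounded function of $(X_{j-1},\dots,X_{j+m-1})$. By the ergodic theorem, the average in \eqref{avg} converges in $L^1$ to $\E Y_1$. Hence $\lambda\,\E Y_1\leq\sqrt{V(f)}\leq\sqrt{\En(f)}$.

Let $G=\sum_{k=0}^{m-1}P^kr_K\in\M$. Conditioning on $(X_0,U_1,U_1')$, and using symmetry and Proposition~\ref{sector}, we find that
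\begin{align*}
\E Y_1&=\tfrac12\E\Big[\big(G(X_1)-G(X_1^{(1)})\big)\big(f(X_1)-f(X_1^{(1)})\big)\Big]=V(f,G)\\
&\geq\langle f,(I-P)G\rangle=\langle f,r_K\rangle-\langle f,P^mr_K\rangle.
\end{align*}
The sequence $\langle f,P^mr_K\rangle$ is non-increasing in $m$, by Proposition~\ref{sector}. By ergodicity, its Ces\`aro limit is $\pi f\cdot\pi r_K$, so this is also its limit. Letting $m\to\infty$ and then $K\to\infty$ proves \eqref{claim}.
\end{proof}

For example, an ergodic chain as in Corollary~\ref{cor}c) satisfies the CLT if and only if $\Gamma<\infty$. For the waiting times of the single-server queue, \citet{GI2} deduce the summability of the autocovariances from the CLT under a uniform integrability assumption. Theorem~\ref{thm2} shows that this assumption is not needed.

We now consider passage between two levels $a<b$. Put $A=S\cap(-\infty,a]$ and $B=S\cap[b,\infty)$. Let $\tau_A$ and $\tau_B$ be the first times $n\geq1$ at which $X$ is in $A$ and in $B$. The mean number of passages from $A$ to $B$ begun per unit time is the capacity
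\[
\capa(A,B)=\Prob(X_0\in A,\ \tau_B<\tau_A).
\]
For countable chains that satisfy a sector condition, \citet{GL} compare the capacity with that of the symmetrized chain. For monotone chains, there is an estimate with universal constants.

\begin{theorem}\label{thm3}
Suppose that $X$ is a stationary stochastically monotone chain on $S\subseteq\mathbb{R}$. Let $\kappa$ be the infimum of $\En(f)$ over the non-decreasing $f:S\to[0,1]$ that equal $0$ on $A$ and $1$ on $B$. Then
\[
\kappa/2\leq\capa(A,B)\leq2\kappa.
\]
\end{theorem}

\begin{proof}
Let $h(x)$ be the probability that the chain started at $x$ visits $B$ before $A$, counting time 0. By the coupling \eqref{rec}, $h$ is non-decreasing, so it is one of the functions allowed in the definition of $\kappa$. The function $(I-P)h$ vanishes off $A\cup B$ and has $\pi$-mean zero. Its integral over $A$ is $-\capa(A,B)$, so its integral over $B$ is $\capa(A,B)$. Therefore
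\[
\langle f,(I-P)h\rangle=\capa(A,B)
\]
for every allowed $f$. Taking $f=h$ gives $\En(h)=2\capa(A,B)$, which proves the lower bound. For general $f$, Proposition~\ref{sector} gives $\capa(A,B)^2\leq2\capa(A,B)\,\En(f)$, which proves the upper bound.
\end{proof}

The lower bound is attained by two-state chains. In Example~\ref{ex1}, take $a=-m$ and $b=m$. Then $\capa(A,B)\geq\frac12\epsilon(1-\epsilon)^{2m-2}$, while \eqref{exE} shows that the function $(x+m)/(2m)$ has $\En\sim\epsilon(m+3)/(4m)$. So the upper constant is also optimal.

Our last theorem bounds how far the chain can travel. A stationary reversible chain satisfies $\E(f(X_n)-f(X_0))^2\leq n\En(f)$, which is the Markov type inequality of \citet{Ball}. If its steps are bounded, it also satisfies the Gaussian bound of \citet{Carne} and \citet{Varopoulos}. Both can fail badly without reversibility, since the chain may move ballistically around a cycle. \citet{Mathieu} recovers a Gaussian bound for chains that decompose into cycles of bounded length. For monotone chains, no such condition is needed.

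\begin{theorem}\label{thm4}
Suppose that $X$ is a stationary stochastically monotone chain on $S\subseteq\mathbb{R}$, and let $n\geq1$.
\begin{enumerate}
\item[a)] For $f\in\M$, write $f(X_n)-f(X_0)=M_n+C_n$, where $M_n=\sum_{j=1}^n[f(X_j)-Pf(X_{j-1})]$ is the martingale part and $C_n$ is the accumulated drift. Then $\E C_n^2\leq\E M_n^2$, and
\[
\E\big(f(X_n)-f(X_0)\big)^2\leq4nV(f)\leq4n\En(f).
\]
\item[b)] Suppose that there are $s>0$ and a function $\mu:S\to\mathbb{R}$ such that, for $\pi$-a.e.\ $x$,
\[
\int e^{\theta(y-\mu(x))}P(x,dy)\leq e^{s^2\theta^2/2}\qquad\text{for all }\theta\in\mathbb{R}.
\]
Then, with $a<b$, $A$, and $B$ as above,
\[
\Prob(X_0\leq a,\ X_n\geq b)\leq\sqrt{\pi(A)\pi(B)}\,\exp\Big(-\frac{(b-a)^2}{8ns^2}\Big).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
For a), put $W=f(X_n)-f(X_0)$. By the Markov property and Proposition~\ref{sector},
\[
\E[WM_n]=\sum_{k=0}^{n-1}V(f,P^kf)\geq\sum_{k=0}^{n-1}\langle f,(I-P)P^kf\rangle=\langle f,f-P^nf\rangle=\tfrac12\E W^2.
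\]
So $\E C_n^2=\E W^2-2\E[WM_n]+\E M_n^2\leq\E M_n^2$. Since $\E M_n^2=nV(f)$, the triangle inequality gives $\E W^2\leq4nV(f)$.

For b), we use exponential weights, following \citet{Davies}. Fix $\theta>0$, and put $w(x)=e^{-2\theta x}$. If $A'$ and $B'$ are upper sets, then nestedness gives $\Prob(X_0\in A',X_1\notin B')\geq\pi(A'\setminus B')$. Integrating over level sets, we obtain
\begin{equation}\label{anti}
\pi(vw)\leq\pi(v\,Pw)
\end{equation}
for every non-decreasing $v\geq0$, where infinite values are allowed.

Let $u\geq0$ be bounded and non-decreasing. The Cauchy--Schwarz inequality gives $(Pu)^2\leq P(u^2w)\,P(1/w)$, and the hypothesis gives $Pw\cdot P(1/w)\leq e^{4s^2\theta^2}$ $\pi$-a.e. Applying \eqref{anti} with $v=(Pu)^2$ yields
\[
\pi\big((Pu)^2w\big)\leq\pi\big((Pu)^2Pw\big)\leq e^{4s^2\theta^2}\pi(u^2w).
\]
Iterating from $u=1_B$, we find that $\pi((P^n1_B)^2w)\leq e^{4ns^2\theta^2-2\theta b}\pi(B)$. Hence
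\[
\pi(1_AP^n1_B)\leq\pi(1_A/w)^{1/2}\,\pi\big((P^n1_B)^2w\big)^{1/2}\leq\sqrt{\pi(A)\pi(B)}\;e^{2ns^2\theta^2-\theta(b-a)}.
\]
Taking $\theta=(b-a)/(4ns^2)$ completes the proof.
\end{proof}

Part b) applies, for instance, to any stationary recursion $X_{n+1}=\psi(X_n)+Z_{n+1}$ with $\psi$ non-decreasing and iid $N(0,s^2)$ noise, however large the drift $\psi(x)-x$ may be.

The constant 4 in a) is optimal. In Example~\ref{ex1}, take $n\geq m$. A chain that starts at $\pm m$, and whose only change of sign occurs in the first $n-m+1$ steps, ends at $\mp m$. So, by \eqref{exE},
\[
\liminf_{\epsilon\to0}\frac{\E(X_n-X_0)^2}{n\,\E(X_1-X_0)^2}\geq\frac{4m(n-m+1)}{n(m+3)},
\]
which approaches 4 as $n\to\infty$ and then $m\to\infty$. The constant 8 in b) is optimal for a similar reason.

\begin{example}
Let $m$ and $N$ be positive integers, and put $L=2m-1$. Let $\psi(x)$ be the point of $\{kL:|k|\leq N\}$ nearest to $x$. Consider $X_{j+1}=\psi(X_j)+Z_{j+1}$ on $S=\{kL\pm m:|k|\leq N\}$, where the $Z_j$ are iid and equal $\pm m$ with equal probabilities. The hypothesis of b) holds with $s=m$. The sequence $Y_j=\psi(X_j)/L$ is a simple random walk on $\{-N,\dots,N\}$ that stays put when blocked. Its stationary law is uniform, and $|X_j-LY_j|\leq m$.

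Fix $t\geq1$, and take $k=\lceil t\sqrt n\rceil$, $N=3k$, $a=m$, and $b=kL-m$. As $n\to\infty$, the rescaled walk converges to reflected Brownian motion on $[-3t,3t]$, started uniformly. Hence
\[
\liminf_{n\to\infty}\Prob(X_0\leq a,X_n\geq b)\geq\lim_{n\to\infty}\Prob(Y_0\leq0,Y_n\geq k)\geq e^{-t^2/2-O(t)},
\]
while $(b-a)^2/(ns^2)\to t^2L^2/m^2$. Letting $t\to\infty$, we see that if b) held with a constant $c$ in place of 8, then $c\geq2L^2/m^2$. This tends to 8 as $m\to\infty$.
\end{example}

\end{document}
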